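# Layer-wise Quantization with Near-Optimal Communication for Non-monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer-wise quantization aims to spend bits only where a model is sensitive. For non-monotone variational inequalities (VIs), however, the known communication guarantees grow linearly with the total dimension $d$. We replace this dimension by a trace. Suppose that the averaged operator is Lipschitz with respect to an *unknown* matrix of norm at most $L$ and trace at most $\tau$; for layers of widths $d_m$ and constants $L_m$, the trace is $\sum_m d_mL_m$. Suppose also that a weak Minty solution with parameter $\rho<1/L$ lies within distance $D$. We propose Tree Optimistic Dual Averaging (TreeODA), which reaches residual $\varepsilon$ in $\mathcal O(L^2D^2/\varepsilon^2)$ iterations while each node sends $\widetilde{\mathcal O}(L\tau D^2/\varepsilon^2)$ bits in total. The result allows heterogeneous nodes and both absolute and relative noise. We prove that no interactive randomized protocol has a better bound in these parameters, up to logarithmic factors, even if the matrix is public.

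## 1 Introduction

Distributed training of games and min-max models is limited by the cost of exchanging dual vectors. Quantization reduces this cost (Alistarh et al., 2017; Ramezani-Kebrya et al., 2023). Since layers differ greatly in width and sensitivity, they should receive different numbers of bits.

Nguyen et al. (2025) give a framework for such layer-wise quantization and combine it with optimistic dual averaging. Their convergence analysis assumes monotonicity, and their code-length bound is linear in $d$. They leave adaptive layer-wise compression for non-monotone and weak Minty VIs as a future direction.

There is a basic obstacle. In minimization, the objective serves as a potential and barely notices errors in flat directions. A Minty condition controls only the Euclidean distance to one solution, and this distance charges equally for errors in all $d$ directions. It is therefore unclear whether a wide, flat layer should be any cheaper than a wide, stiff one. We show that it is, and we determine the worst-case cost.

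### 1.1 Summary of Contributions

- **Communication governed by a trace.** TreeODA sends $\widetilde{\mathcal O}(L\tau D^2/\varepsilon^2)$ bits per node (Theorem 5.2 and Corollary 5.3). The dimension enters only through the logarithmic word length. The method is not told which layers or directions are sensitive.
- **The usual iteration count under weak assumptions.** The number of iterations is $\mathcal O(L^2D^2/\varepsilon^2)$ for every fixed $\rho L<1$. The structural assumptions concern only the *average* operator. We need neither co-coercivity nor almost surely bounded oracles.
- **A matching lower bound.** Every protocol needs $\widetilde\Omega(L\tau D^2/\varepsilon^2)$ bits on some two-layer problem, even with exact oracles, $\rho=0$ and unlimited local computation (Theorem 6.1).

### 1.2 Related Works

The closest guarantee we know is that of MASHA (Beznosikov et al., 2022). Under the Minty condition, that is $\rho=0$, its bound is at least of order $dL^2D^2/\varepsilon^2$ numbers per node. Lower bounds for arbitrary compressors are raised as an open question by Beznosikov et al. (2023). Bit lower bounds for convex problems appear in Tsitsiklis and Luo (1987), Korhonen and Alistarh (2021), and Ghadiri et al. (2024).

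The weak Minty condition is due to Diakonikolas et al. (2021). Pethick et al. (2022) enlarged its tractable range, and Alacaoglu et al. (2024) reached $\rho<1/L$ with inexact resolvents, which we also use. Nguyen-Trung et al. (2026) study block-coordinate methods for this class with known block constants.

For minimization, Safaryan et al. (2021) exploit known smoothness matrices. Yue et al. (2023) obtain trace bounds from shared Gaussian projections. Our quantizer combines their projections with subtractive dithering (Schuchman, 1964) and with the idea of making the compression error Gaussian (see Hegazy et al., 2024).

Releasing prefix sums through a binary tree comes from differential privacy (Dwork et al., 2010; Chan et al., 2011). Kairouz et al. (2021) use it within dual averaging. The new ingredients here are level-dependent weights that bound the code length, and an analysis of quantization noise that is reused by a non-monotone operator. Our lower bound uses a theorem of Ganor et al. (2021).

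**Paper organization:** Section 2 states the assumptions. Sections 3 and 4 describe the quantizer and the solver. Sections 5 and 6 give the upper and lower bounds. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Common Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|x\|_\Lambda^2=\langle x,\Lambda x\rangle$. The coordinates are partitioned into $M$ layers, so that $x=(x^1,\dots,x^M)$ with $x^m\in\mathbb R^{d_m}$. The choice $M=1$ is always allowed.

### 2.2 Variational Inequalities

Node $k\in\{1,\dots,K\}$ holds an operator $A_k:\mathbb R^d\to\mathbb R^d$, and $A=\frac1K\sum_kA_k$. The solutions of the unconstrained VI are the zeros of $A$. Starting from a common point $x_0$, the nodes seek a point with residual $\|A(x)\|\le\varepsilon$. They communicate by broadcast and share a source of randomness.

**Assumption 2.1 (Matrix Lipschitz).** There is a positive definite $\Lambda$ with $\|\Lambda\|\le L$ and $\operatorname{tr}\Lambda\le\tau$, where $\tau\ge L$, such that
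$$\|A(x)-A(y)\|_{\Lambda^{-1}}\le\|x-y\|_\Lambda\qquad\text{for all }x,y.$$

**Assumption 2.2 (Weak Minty).** There are $x^\star$ with $\|x_0-x^\star\|\le D$ and $\rho\in[0,1/L)$ such that
$$\langle A(x),x-x^\star\rangle\ge-\rho\|A(x)\|^2\qquad\text{for all }x.$$

The algorithm knows $L,\tau,D,\rho$, but not $\Lambda$. We put $\kappa=1-\rho L$ and $r=\max\{\tau/L,M\}$. Constants in $\mathcal O_\kappa$ depend only on $\kappa$, polynomially in $1/\kappa$.

Assumption 2.1 covers the following cases.

- Every $L$-Lipschitz operator satisfies it with $\Lambda=LI$ and $\tau=dL$.
- The layer-wise condition $\sum_m\|A^m(x)-A^m(y)\|^2/L_m\le\sum_mL_m\|x^m-y^m\|^2$ gives $L=\max_mL_m$ and $\tau=\sum_md_mL_m$. The layers may be coupled nonlinearly.
- Let $A(x)=\frac1n\sum_iW_i^\top\varphi_i(W_ix)$ with arbitrary $1$-Lipschitz maps $\varphi_i$. By Cauchy–Schwarz, any $\Lambda\succ\frac1n\sum_iW_i^\top W_i$ works. For normalized data, $\tau$ is then independent of $d$.

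### 2.3 Noise Models

One assumption covers both absolute and relative noise.

**Assumption 2.3 (Oracle).** A query of node $k$ at $x$ returns an unbiased estimate of $A_k(x)$ with variance at most $\sigma_A^2+\sigma_R\|A(x)\|^2$. Samples are independent across nodes and queries.

Let $g_k(x)$ be the mean of $b$ fresh samples at node $k$, and let $g(x)=\frac1K\sum_kg_k(x)$. We call $g_k(x)$ the node's *share* of $g(x)$.

## 3 Adaptive Layer-wise Quantization

### 3.1 General Framework

The nodes hold shares $v_k$ of a vector $v=\frac1K\sum_kv_k$ and want a common estimate $Q(v)$. We fix one resolution $\sigma>0$ for all layers and let the message length vary. The nodes keep measuring a layer until its error per coordinate falls to $\sigma$. Because the measurements are linear, their number depends on $v$ and not on the possibly much larger shares.

### 3.2 Coding Protocol

Fix an integer $n_0\ge6$. The following is done independently in each layer, and we omit the layer index. The shared randomness provides independent standard Gaussian vectors $\zeta_0,\zeta_1,\dots$ and independent dithers $\theta_{ik}$, uniform on $[0,1)$.

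For measurement $i\ge1$, node $k$ broadcasts the integer $c_{ik}$, and all nodes compute $p_i$:
$$c_{ik}=\big\lfloor\langle\zeta_i,v_k\rangle/\sigma+\theta_{ik}\big\rfloor,\qquad p_i=\frac\sigma K\sum_k\big(c_{ik}-\theta_{ik}+\tfrac12\big).$$
They stop at the first $n\in\{n_0,2n_0,4n_0,\dots\}$ for which $s_n^2:=n^{-2}\sum_{i\le n}p_i^2\le\sigma^2$. They then decode
$$Q(v)=\frac1n\sum_{i=1}^np_i\zeta_i+\sqrt{\sigma^2-s_n^2}\;\zeta_0.$$

## 4 Tree Optimistic Dual Averaging

Dual averaging needs prefix sums of dual vectors. If each term is quantized separately, the errors of all past iterations accumulate. We instead let the nodes add their shares locally and quantize sums over dyadic intervals.

Let $T=2^J$. A *block of level $j$* is an integer interval $[i2^j,(i+1)2^j)\subseteq[0,T)$, and $j(I)$ denotes the level of a block $I$. The binary expansion of $t$ partitions $[0,t)$ into blocks of decreasing lengths. We call this partition $\mathcal D(t)$. Level $j$ receives the weight
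$$a_j=2-j/J.$$

> **Algorithm 1: TreeODA.** For $t=0,\dots,T-1$:
>
> 1. Set $x_t=x_0-\eta\sum_{I\in\mathcal D(t)}a_{j(I)}\hat S_I$.
> 2. Starting from $z=x_t$, repeat $z\leftarrow x_t-\gamma\,Q(g(z))$ a total of $P$ times. Call the result $z_t$.
> 3. Query $G_t=g(z_t)$. Each node stores its share.
> 4. If $t<T-1$, let $I$ be the shortest block of $\mathcal D(t+1)$. Compute $\hat S_I=Q(S_I)$, where $S_I=\sum_{s\in I}G_s$.
>
> Output $\hat x=z_t$ for a uniformly random $t$.

Each node stores $\mathcal O(\log T)$ vectors and merges them as in a binary counter. We take
$$\gamma=\frac{1-\kappa/2}{L},\qquad\eta=\frac{\kappa}{16L},\qquad\delta=\frac{\kappa^2}{20000},\qquad P=1+\Big\lceil\frac4\kappa\ln\frac{1000}\kappa\Big\rceil.$$
Let $T$ be the least power of two that is at least $D^2/(\eta\varepsilon)^2$, and set
$$\sigma=\frac{\delta\varepsilon}{J\sqrt r},\qquad n_0=\Big\lceil\frac{4J^2}{\delta^2}\Big\rceil,\qquad b=1+\Big\lfloor\frac{\sigma_R+\sigma_A^2/\varepsilon^2}{\delta^2K}\Big\rfloor.$$

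**Remark 4.1.** Ordinary optimism gives extra weight to the last dual vector. The weights $a_j$ favor recent information at every time scale. With equal weights, the energy identity (B.5) would retain only the top and bottom levels of the tree. The slope $1/J$ makes it control $\sum_I\|S_I\|^2$ over all blocks, and this sum determines the code length.

## 5 Theoretical Guarantees

### 5.1 Layer-wise Quantization Bounds

The quantization error is isotropic Gaussian noise plus a small remainder. The proof is in Appendix A.

**Theorem 5.1 (Error and Code-length Bounds).** For any shares, $Q(v)=v+\sigma\xi+U$, where $\xi\sim\mathcal N(0,I_d)$ and
$$\mathbb E\|U\|^2\le4\|v\|^2/n_0+2M\sigma^2.$$
For layer $m$, each node sends at most $n_0+1+4\|v^m\|^2/\sigma^2$ integers in expectation.

Thus the allocation across layers follows their current statistics automatically. The vector $\xi$ is independent of everything that precedes the call, while $U$ may depend on $\xi$.

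### 5.2 Joint Communication and Convergence Bounds

The next two results are proved in Appendix B.

**Theorem 5.2 (TreeODA under the Weak Minty Condition).** Let Assumptions 2.1–2.3 hold, and let $0<\varepsilon\le LD$. Algorithm 1 runs for $T=\mathcal O(L^2D^2/(\kappa\varepsilon)^2)$ iterations and satisfies
$$\mathbb E\|A(\hat x)\|^2\le\varepsilon^2.$$
Each node sends $\mathcal O_\kappa(rT\log^3T)$ integers in expectation. It draws $\mathcal O_\kappa\big(T\,(1+(\sigma_R+\sigma_A^2/\varepsilon^2)/K)\big)$ samples.

To count bits, we need a crude bound on the size of the shares.

**Corollary 5.3 (Bit Complexity).** Suppose in addition that $\mathbb E\|g_k(x)\|^2\le H^2(1+\|x-x_0\|^2/D^2)$ for all $k,x$ and a known $H\ge LD$. Then some protocol gives all nodes a point of residual at most $\varepsilon$ with probability at least $3/4$. On every execution, each node sends at most
$$\mathcal O_\kappa\!\left(\frac{L\tau D^2}{\varepsilon^2}\,\log^3\frac{2LD}\varepsilon\,\log\frac{2dKH}{\varepsilon}\right)\ \text{bits}.$$

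**Remark 5.4.** Up to logarithms, this improves the bound $dL^2D^2/\varepsilon^2$ by the factor $dL/\tau$. If the eigenvalues of $\Lambda$ decay like $L/i$, an iteration costs polylogarithmically many bits on average. Decoding uses only the sums $\sum_kc_{ik}$, so the bound also holds for each downlink of a parameter server.

## 6 Lower Bound for Arbitrary Protocols

We now allow any interactive protocol with shared randomness. Each node knows its whole operator and has unlimited computation. At the end, every node outputs a point. The proof is in Appendix C.

**Theorem 6.1 (Lower Bound).** There are absolute constants $c,C>0$ for which the following holds. Let $K\ge2$, $\tau\ge L$ and $B=L\tau D^2/\varepsilon^2\ge4$, and suppose that $\varepsilon\le LD/(C\log^2B)$. Then there are a public two-layer matrix $\Lambda$ and a family of instances satisfying Assumptions 2.1 and 2.2 with $\rho=0$, and with $H=\mathcal O(KLD)$, that have this property.

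If, on every instance, each node's output has residual at most $\varepsilon$ with probability at least $3/4$, then some node sends at least $cB/\log^4B$ bits in the worst case.

**Remark 6.2.** Treating the layers as separate problems would suggest a cost of $\sum_md_mL_m^2\,D^2/\varepsilon^2$. For the hard instances this quantity is only $\widetilde{\mathcal O}(L^2D^2/\varepsilon^2+\tau/L)$, whereas the true cost is the *product* of these two terms, up to logarithms. One stiff layer of logarithmic width can make an almost flat layer expensive.

## 7 Conclusion and Future Directions

The worst-case communication cost of weak Minty VIs is $\widetilde\Theta(L\tau D^2/\varepsilon^2)$ bits per node. It can be attained without knowing where the operator is sensitive.

Optimality here is over all matrices with a given norm and trace. We do not determine the cost for each fixed layer profile. It can be smaller in low dimension, where the Minty problem admits an algorithm polynomial in $d$ and $\log(1/\varepsilon)$ (Anagnostides et al., 2025). Our iterates may carry large errors in directions to which $A$ is insensitive, so constrained VIs need further ideas. We have not optimized constants or run experiments.

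## A Proof of the Quantization Bounds

*Proof of Theorem 5.1.* The layers are coded independently, so it suffices to treat one layer.

Whatever $\zeta_i$ is, the rounding error $c_{ik}-\theta_{ik}+\frac12-\langle\zeta_i,v_k\rangle/\sigma$ is uniform on $(-\frac12,\frac12]$. Hence $p_i=\langle\zeta_i,v\rangle+\omega_i$, where the $\omega_i$ are i.i.d., centered, bounded by $\sigma/2$, and independent of all the Gaussian vectors.

Write $v=\|v\|e$ with $\|e\|=1$, and decompose $\zeta_i=h_ie+\zeta_i^\perp$ orthogonally. The values $p_i=\|v\|h_i+\omega_i$ and the length $n$ depend only on $(h_i,\omega_i)_{i\ge1}$.

Condition on these variables and on $h_0$. The component $Q(v)^\perp$ is then a fixed combination of the $\zeta_i^\perp$ whose squared coefficients sum to $\sigma^2$. Its conditional law is always $\mathcal N(0,\sigma^2(I-ee^\top))$. Therefore $\xi=Q(v)^\perp/\sigma+h_0e$ is standard Gaussian, and
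$$U=\Big[\frac1n\sum_{i\le n}\big(p_ih_i-\|v\|\big)+\Big(\sqrt{\sigma^2-s_n^2}-\sigma\Big)h_0\Big]e.$$

For i.i.d. centered variables $X_i$, bounding a supremum by a sum gives
$$\mathbb E\sup_{j\ge0}\Big(\frac1{2^jn_0}\sum_{i\le2^jn_0}X_i\Big)^2\le\frac{2\,\mathbb EX_1^2}{n_0}.\tag{A.1}$$
The variable $p_1h_1$ has mean $\|v\|$ and variance at most $2\|v\|^2+\sigma^2/4$. Also, $h_0$ is centered and independent of the other scalars. Thus
$$\mathbb E\|U\|^2\le\frac{4\|v\|^2+\sigma^2/2}{n_0}+\sigma^2\le\frac{4\|v\|^2}{n_0}+2\sigma^2.$$

For the length, put $\mu=\|v\|^2+\sigma^2/4$, so that $\mathbb Ep_1^2\le\mu$ and $\mathbb Ep_1^4\le3\mu^2$. Let $W$ be the supremum of the empirical means of $p_i^2$ over the lengths $2^jn_0$. By (A.1), $\mathbb EW\le\mu+\mu\sqrt{6/n_0}\le2\mu$.

If $n>n_0$, the test failed at length $n/2$, which gives $n/2<W/\sigma^2$. Hence $\mathbb En\le n_0+4\mu/\sigma^2$, as claimed. ∎

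## B Analysis under the Weak Minty Condition

By rescaling we assume $L=1$. Then $\Lambda\preceq I$ and $\operatorname{tr}\Lambda\le r$, and
$$\|A(x)-A(y)\|\le\|A(x)-A(y)\|_{\Lambda^{-1}}\le\|x-y\|_\Lambda\le\|x-y\|.\tag{B.1}$$
The choice of $b$ gives
$$\mathbb E\|g(x)-A(x)\|^2\le\delta^2\big(\|A(x)\|^2+\varepsilon^2\big).\tag{B.2}$$

For a random vector $X$, write $[\![X]\!]=(\mathbb E\|X\|^2)^{1/2}$ and $[\![X]\!]_\Lambda=(\mathbb E\|X\|_\Lambda^2)^{1/2}$. All iterates are square integrable, by induction. The Gaussian vectors of distinct quantizer calls are independent. Put $F_t=A(z_t)$ and $\phi_t=\mathbb E\|F_t\|^2$.

### B.1 Useful Lemmas

**Lemma B.1 (One Iteration).** For every $t$:

1. $\mathbb E\langle F_t,x_t-x^\star\rangle\ge7\eta\phi_t-\eta\varepsilon^2$.
2. We have $z_t=x_t+y_t-\gamma\sigma\xi_t$, where $\xi_t$ is the Gaussian vector of the last call in line 2 and $\mathbb E\|y_t\|^2\le16(\phi_t+\varepsilon^2)$.
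3. Every vector quantized in line 2 has second moment at most $144(\phi_t+\varepsilon^2)$.

*Proof.* It suffices to argue conditionally on the history before iteration $t$. Since $\gamma<1$, there is a unique $\bar z$ with $\bar z=x_t-\gamma A(\bar z)$. Put $\bar F=A(\bar z)$, $\nu=\|\bar F\|+\varepsilon$ and $\alpha=\kappa/500$. Let $z^{(0)}=x_t,\dots,z^{(P)}=z_t$ be the inner points, and let $e_i=[\![z^{(i)}-\bar z]\!]_\Lambda$.

Write $Q(g(z^{(i)}))=A(z^{(i)})+\sigma\xi^{(i)}+V^{(i)}$. By (B.2), $[\![g(z^{(i)})]\!]\le2[\![A(z^{(i)})]\!]+\varepsilon$. Theorem 5.1 and (B.2) then give
$$[\![V^{(i)}]\!]\le\delta\big(3[\![A(z^{(i)})]\!]+4\varepsilon\big),\qquad[\![\sigma\xi^{(i)}]\!]_\Lambda\le\delta\varepsilon.$$
By (B.1), these two quantities sum to at most $5\delta(\nu+e_i)$. Since $5\delta=\kappa\alpha/8$,
$$e_{i+1}\le\gamma e_i+5\delta(\nu+e_i)\le(1-\kappa/4)e_i+\kappa\alpha\nu/8.$$
As $e_0\le\nu$, we obtain $e_i\le\big((1-\kappa/4)^i+\alpha/2\big)\nu$. Thus $e_i\le2\nu$ for all $i$, and $e_{P-1},e_P\le\alpha\nu$.

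In particular $[\![F_t-\bar F]\!]\le\alpha\nu$. This implies $[\![F_t]\!]\le2\nu$ and
$$\nu^2\le4(\phi_t+\varepsilon^2).$$
Claim 3 follows from $[\![g(z^{(i)})]\!]\le6\nu$.

Next, $x_t-z_t=\gamma(R+\sigma\xi_t)$, where $R=A(z^{(P-1)})+V^{(P-1)}$ satisfies $[\![R-\bar F]\!]\le2\alpha\nu$. Claim 2 follows with $y_t=-\gamma R$, because $[\![R]\!]\le2\nu$.

Finally, $\mathbb E\langle F_t,R\rangle\ge\phi_t-6\alpha\nu^2$. By (B.1),
$$|\mathbb E\langle F_t,\sigma\xi_t\rangle|=|\mathbb E\langle F_t-\bar F,\sigma\xi_t\rangle|\le e_P\,[\![\sigma\xi_t]\!]_\Lambda\le\alpha\nu^2.$$
Adding Assumption 2.2 at $z_t$ yields
$$\mathbb E\langle F_t,x_t-x^\star\rangle\ge(\gamma-\rho)\phi_t-28\alpha(\phi_t+\varepsilon^2).$$
Since $\gamma-\rho=8\eta$ and $28\alpha\le\eta$, this proves claim 1. ∎

We use the Sudakov–Fernique inequality in the form given by Vitale (2000). If two finite Gaussian families satisfy $\mathbb EX_i=\mathbb EY_i$ and $\operatorname{Var}(X_i-X_j)\le\operatorname{Var}(Y_i-Y_j)$ for all $i,j$, then $\mathbb E\max_iX_i\le\mathbb E\max_iY_i$.

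**Lemma B.2 (Flat Directions).** Let $\Pi$ be the orthogonal projection onto the eigenspaces of $\Lambda$ with eigenvalues at most $\lambda$. Let $\xi$ be standard Gaussian and independent of a square-integrable vector $x$. For every square-integrable $y$, *which may depend arbitrarily on $\xi$*,
$$|\mathbb E\langle A(x+y),\Pi\xi\rangle|\le\sqrt{\lambda r}\,[\![y]\!].$$

*Proof.* Condition on $x$ and fix $\beta>0$. For $u\in\mathbb R^d$, define
$$X_u=\langle\Pi A(x+u),\xi\rangle-\frac{\|u\|^2}{2\beta},\qquad Y_u=\sqrt\lambda\,\langle\Lambda^{1/2}u,\xi\rangle-\frac{\|u\|^2}{2\beta}.$$
The means agree. Since $\Pi\preceq\lambda\Lambda^{-1}$, Assumption 2.1 gives
$$\operatorname{Var}(X_u-X_{u'})\le\lambda\|u-u'\|_\Lambda^2=\operatorname{Var}(Y_u-Y_{u'}).$$
Both processes are continuous, so the comparison extends from finite sets to $\mathbb R^d$ by monotone convergence. Hence $\mathbb E\sup_uX_u\le\mathbb E\sup_uY_u\le\beta\lambda r/2$.

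It follows that $\mathbb E\langle A(x+y),\Pi\xi\rangle\le\beta\lambda r/2+[\![y]\!]^2/(2\beta)$. Optimize over $\beta$, and repeat the argument with $-\xi$. ∎

### B.2 Reused Quantization Noise

For $j<J$, let $\mathcal L_j$ be the set of level-$j$ blocks that are left halves of level-$(j+1)$ blocks. For $I\in\mathcal L_j$, let $I^+$ be the corresponding right half. These left halves are exactly the blocks quantized in line 4, and
$$I\in\mathcal D(t)\iff t\in I^+.\tag{B.3}$$
Write $\hat S_I=S_I+\sigma\xi_I+U_I$. Extend the notation $S_I=\sum_{s\in I}G_s$ to all blocks, and put
$$\mathcal E_j=\sum_{I:\,j(I)=j}\mathbb E\|S_I\|^2,\qquad\bar{\mathcal E}=\frac1J\sum_{j=0}^{J-1}\mathcal E_j,\qquad\Phi=\sum_t\phi_t,\qquad Z=T\varepsilon^2.$$
Unbiasedness and (B.2) give $\Phi\le\mathcal E_0\le(1+\delta^2)\Phi+\delta^2Z$.

The error in $\hat S_I$ affects every query made during $I^+$, so it is correlated with $S_{I^+}$. Its norm is of order $\sigma\sqrt d$. The next lemma bounds the correlation without any dependence on $d$.

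**Lemma B.3.** We have
$$\mathcal R:=\sum_{j<J}\sum_{I\in\mathcal L_j}\big|\mathbb E\langle S_{I^+},\hat S_I-S_I\rangle\big|\le35\,\delta\,(\bar{\mathcal E}+Z).$$

*Proof.* Put $q_j=\sqrt{\mathcal E_j}$ and $s=\sigma\sqrt{rT}=\delta\sqrt Z/J$. Fix a level $j$. We split its contribution into three parts.

*The remainder.* Let $u_j^2=\sum_{I\in\mathcal L_j}\mathbb E\|U_I\|^2$. Theorem 5.1 and $|\mathcal L_j|\le T/2$ give $u_j\le(\delta/J)q_j+s$. By Cauchy–Schwarz, the vectors $U_I$ contribute at most $q_ju_j$.

*Stiff directions.* Let $\Pi$ be the projection of Lemma B.2 with $\lambda=2^{-j}$. Since $\operatorname{tr}\Lambda\le r$, the complementary projection $\Pi^\perp$ has rank at most $r2^j$. Therefore
$$\sigma\sum_{I\in\mathcal L_j}|\mathbb E\langle S_{I^+},\Pi^\perp\xi_I\rangle|\le\sigma\sqrt{r2^j|\mathcal L_j|}\;q_j\le sq_j.$$

*Flat directions.* The vector $\xi_I$ is determined before any query of $I^+$. By unbiasedness,
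$$\mathbb E\langle S_{I^+},\Pi\xi_I\rangle=\sum_{t\in I^+}\mathbb E\langle A(z_t),\Pi\xi_I\rangle.$$
Let $x_I$ be the point of line 1 at time $\min I^+$, with $\hat S_I$ replaced by $S_I$. It is determined before $S_I$ is quantized, so it is independent of $\xi_I$.

For $t\in I^+$, Lemma B.1 gives $z_t=x_I+y_{I,t}+w_{I,t}$, where
$$\begin{aligned}
y_{I,t}&=y_t-\eta a_jU_I-\eta\sum_{I'\in\mathcal D(t),\ j(I')<j}a_{j(I')}(S_{I'}+U_{I'}),\\
w_{I,t}&=-\gamma\sigma\xi_t-\eta\sigma\sum_{I'\in\mathcal D(t),\ j(I')\le j}a_{j(I')}\xi_{I'}.
\end{aligned}$$
The vector $w_{I,t}$ combines at most $J+1$ independent standard Gaussians with coefficients at most $\sigma$ in size. Thus $[\![w_{I,t}]\!]_\Lambda\le\sigma\sqrt{2Jr}$. Also $[\![\Pi\xi_I]\!]_\Lambda\le\sqrt r$.

Use Assumption 2.1 to remove $w_{I,t}$, and then apply Lemma B.2. This gives
$$|\mathbb E\langle A(z_t),\Pi\xi_I\rangle|\le\sqrt{2J}\,\sigma r+\sqrt{r2^{-j}}\,[\![y_{I,t}]\!].$$
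Multiply by $\sigma$ and sum over the at most $T$ pairs $(I,t)$. The flat directions contribute at most $\sqrt{2J}s^2+s2^{-j/2}Y_j$, where $Y_j^2=\sum_{I\in\mathcal L_j}\sum_{t\in I^+}[\![y_{I,t}]\!]^2$.

*Summing the levels.* A block of level $i$ lies in $\mathcal D(t)$ for at most $2^i$ values of $t$, and $\eta a_i\le1$. Minkowski's inequality and Lemma B.1 give
$$Y_j\le4(q_0+\sqrt Z)+\sum_{i\le j}2^{i/2}(q_i+u_i).\tag{B.4}$$
Since $q_i+u_i\le2q_i+s$ and $\sum_{j\ge0}2^{-j/2}\le4$,
$$\sum_{j<J}2^{-j/2}Y_j\le24\sum_{j<J}q_j+4Js+16\sqrt Z.$$
Collecting the three parts, we obtain
$$\mathcal R\le\delta\bar{\mathcal E}+26s\sum_{j<J}q_j+6J^2s^2+16s\sqrt Z.$$
Now use $\sum_{j<J}q_j\le J\sqrt{\bar{\mathcal E}}$ and $Js=\delta\sqrt Z$. The right side is at most
$$\delta\big(\bar{\mathcal E}+26\sqrt{Z\bar{\mathcal E}}+22Z\big)\le35\delta(\bar{\mathcal E}+Z).\qquad∎$$

### B.3 Template Inequality and Proof of Theorem 5.2

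Use (B.3) and the identity $2\langle S_{I^+},S_I\rangle=\|S_{I\cup I^+}\|^2-\|S_I\|^2-\|S_{I^+}\|^2$. They give
$$\sum_t\mathbb E\Big\langle G_t,\sum_{I\in\mathcal D(t)}a_{j(I)}S_I\Big\rangle=\frac12\sum_{j<J}a_j(\mathcal E_{j+1}-\mathcal E_j)=\frac{\mathcal E_J}2+\frac1{2J}\sum_{j=1}^J\mathcal E_j-\mathcal E_0.\tag{B.5}$$
Substituting line 1 of the algorithm and using $a_j\le2$, we obtain the template inequality
$$\sum_t\mathbb E\langle G_t,x_t-x^\star\rangle\le D\sqrt{\mathcal E_J}-\frac\eta2\mathcal E_J-\frac\eta2\bar{\mathcal E}+\frac{3\eta}2\mathcal E_0+2\eta\mathcal R.$$

We bound its terms as follows.

- By unbiasedness and Lemma B.1, the left side is at least $7\eta\Phi-\eta Z$.
- By the choice of $T$, $D\sqrt{\mathcal E_J}-\eta\mathcal E_J/2\le D^2/(2\eta)\le\eta Z/2$.
- The bound on $\mathcal E_0$ gives $\frac32\mathcal E_0\le2\Phi+Z/4$.
- Lemma B.3 gives $2\mathcal R\le(\bar{\mathcal E}+Z)/4$.

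Dividing by $\eta$ yields
$$5\Phi+\tfrac14\bar{\mathcal E}\le2Z.\tag{B.6}$$
In particular, $\mathbb E\|A(\hat x)\|^2=\Phi/T\le\varepsilon^2$.

There are at most $(P+1)T$ quantizer calls. By Theorem 5.1 and Lemma B.1, the expected number of integers per node is at most
$$(P+1)TM(n_0+1)+\frac4{\sigma^2}\big(J\bar{\mathcal E}+144P(\Phi+Z)\big).$$
By (B.6) and $Z/\sigma^2=rTJ^2/\delta^2$, this is $\mathcal O_\kappa(rTJ^3)$. Each node draws $(P+1)Tb$ samples. ∎

### B.4 Proof of Corollary 5.3

We may assume $\tau\le dL$. Run Algorithm 1 with $M=1$ and accuracy $\varepsilon/4$. Let $\bar n$ be the bound of Theorem 5.2 on the expected number of integers. By Markov's inequality, the residual exceeds $\varepsilon$ with probability at most $1/16$. Likewise, more than $16\bar n$ integers are needed with probability at most $1/16$.

Below, "polynomial" means polynomial in $2dKH/(\kappa\varepsilon)$. Both $T$ and $\bar n$ are polynomial. By (B.6), Theorem 5.1 and Lemma B.1, the quantity $\mathbb E\|z-x_0\|^2/D^2$ is polynomial at every query point $z$. The growth assumption then shows that every integer $c_{ik}$, whether or not it is sent, has a polynomial second moment.

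At most $16\bar nK(P+1)T$ of these integers have index $i\le16\bar n$. By Chebyshev's inequality and a union bound, all of them lie below a polynomial threshold with probability at least $15/16$.

Use a fixed word length that covers this threshold, and abort if either limit is exceeded. The bit bound then holds on every execution, and the failure probability is at most $3/16$. ∎

## C Proof of the Lower Bound

We use the following result on two-party fixed-point computation.

**Theorem C.1 (Ganor et al., 2021).** There are constants $\ell\ge2$, $\varepsilon_0\in(0,1)$ and $c_0>0$ such that the following holds for all large $n$. Two players hold maps $f_1,f_2:[0,1]^n\to[0,1]^n$, each $\ell$-Lipschitz in $\|\cdot\|_\infty$. Any randomized protocol that finds $p$ with $\|f_2(f_1(p))-p\|_\infty\le\varepsilon_0$, with probability at least $2/3$ on every input, needs at least $2^{c_0n}$ bits.

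We place this problem in a narrow layer. It is switched off only when a wide, flat layer is close to a secret point. The wide layer supplies just enough slack for the Minty condition to hold everywhere.

*Proof of Theorem 6.1.* Let $n=\lceil C_1\log B\rceil$ for a large constant $C_1$. Put $R=\sqrt{2n}$, $\Gamma=\ell\sqrt n$ and $\varepsilon_1=\varepsilon_0/(2+2\ell)$.

**The narrow layer.** For $u=(p,p')\in\mathbb R^{2n}$, let $f(u)=(f_2(\bar p'),f_1(\bar p))$, where a bar denotes clipping to $[0,1]^n$. Then $\|f\|\le R$, and $f$ is $\Gamma$-Lipschitz in the Euclidean norm. The triangle inequality gives
$$\|u-f(u)\|\le\varepsilon_1\ \Longrightarrow\ \|f_2(f_1(\bar p))-\bar p\|_\infty\le\varepsilon_0/2.\tag{C.1}$$

Let $\pi$ be the projection onto the ball of radius $R$. For $\psi\in[0,1]$, define
$$h_\psi(u)=u-f(u)+\psi\,\Gamma\,\pi(u).$$
Let $u^\star$ be the fixed point of the contraction $f/(1+\Gamma)$. Then $\|u^\star\|\le R/3$ and $h_1(u^\star)=0$. We claim that, for all $u$ and $\psi$,
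$$\langle h_1(u),u-u^\star\rangle\ge0,\qquad\langle h_\psi(u),u-u^\star\rangle\ge-\Gamma^2R^2.\tag{C.2}$$

Inside the ball, $h_1(u)=(1+\Gamma)u-f(u)$ is monotone, which gives the first inequality there. Outside the ball,
$$\langle u+\Gamma\pi(u),u-u^\star\rangle\ge3R(\|u\|-R/3)\ge2R\|u\|\ge\langle f(u),u-u^\star\rangle.$$
For the second inequality, the inner product is at least $\|u-u^\star\|^2-(\Gamma+2)R\|u-u^\star\|\ge-\Gamma^2R^2$.

**The operator.** Set
$$a=\frac{L}{24n\Gamma},\qquad s=\frac{\varepsilon}{a\varepsilon_1},\qquad\lambda=\frac{64as^2\Gamma^2R^2}{D^2},\qquad d'=\Big\lfloor\frac\tau{4\lambda}\Big\rfloor.$$
Then $\lambda=\Theta(n^{7/2})\,\varepsilon^2/(LD^2)$ and $sR=\Theta(n^2)\,\varepsilon/L$. For large $C$, the hypothesis on $\varepsilon$ gives $2\lambda\le L$, $sR\le D/2$ and $60\le d'\le B$. Moreover, $d'=\Omega(B/\log^4B)$.

By Hoeffding's inequality, a Hamming ball of radius $d'/4$ contains at most an $e^{-d'/8}$ fraction of $\{\pm1\}^{d'}$. Greedy selection and rescaling therefore give a set $\mathcal V\subset\mathbb R^{d'}$ of at least $e^{d'/8}$ vectors of norm $D/2$, with pairwise distances greater than $D/2$.

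For $v^\star\in\mathcal V$, let $\psi(v)$ equal $1$ when $\|v-v^\star\|\le D/8$ and $0$ when $\|v-v^\star\|\ge D/4$. In between, let it be linear in the distance. Define
$$A(u,v)=\big(as\,h_{\psi(v)}(u/s),\ \lambda(v-v^\star)\big),\qquad x^\star=(su^\star,v^\star),\qquad x_0=0.$$
Node 2 holds $K$ times the term containing $f_2$. Node 1 holds $K$ times the rest, and any other nodes hold zero.

**Checking the assumptions.** We have $\|x^\star\|\le D$. Where $\psi(v)=1$, both layers contribute nonnegative terms to $\langle A(x),x-x^\star\rangle$, by (C.2). Elsewhere, the first layer contributes at least $-as^2\Gamma^2R^2$ and the second at least $\lambda D^2/64=as^2\Gamma^2R^2$. So Assumption 2.2 holds with $\rho=0$.

The first layer of $A$ is $3a\Gamma$-Lipschitz in $u$. In $v$, its Lipschitz constant is at most $8as\Gamma R/D=\sqrt{a\lambda}$. Take
$$\Lambda=6a\Gamma\,I_{2n}\oplus2\lambda\,I_{d'}.$$
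In the norms of Assumption 2.1, each of the three nonzero block Lipschitz constants is at most $1/2$. Their squares sum to less than one, so the Lipschitz inequality holds. Also $\|\Lambda\|\le L$ and $\operatorname{tr}\Lambda\le L/2+\tau/2\le\tau$.

Finally, $A(x^\star)=0$, and the term containing $f_2$ has norm at most $asR\le LD$. Hence $H=\mathcal O(KLD)$.

**The reduction.** Suppose that a correct protocol has nodes 1 and 2 send at most $d'/10$ bits together. Two players holding $f_1$ and $f_2$ simulate it, with the first player drawing $v^\star$ uniformly from $\mathcal V$. They simulate the remaining nodes using shared randomness. Let $(\hat u,\hat v)$ be the output of node 2.

Fix $f_1$, $f_2$ and the protocol's coins. As $v^\star$ varies, $\hat v$ takes at most $2^{d'/10+1}$ values. Each value is within distance $D/4$ of at most one point of $\mathcal V$. Therefore
$$\Pr[\psi(\hat v)>0]\le2^{d'/10+1}e^{-d'/8}\le1/12.$$
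With probability at least $3/4-1/12=2/3$, we have both $\psi(\hat v)=0$ and $\|A(\hat u,\hat v)\|\le\varepsilon$. In that event, $\hat u/s$ satisfies the hypothesis of (C.1).

The second player rounds the resulting $\bar p$ to precision $\varepsilon_0/(2+2\ell^2)$ and announces it with $\mathcal O(n)$ further bits. This solves the problem of Theorem C.1 with at most $B+\mathcal O(n)<2^{c_0n}$ bits when $C_1$ is large, a contradiction.

Hence one of the two nodes sends more than $d'/20=\Omega(B/\log^4B)$ bits in the worst case. ∎
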